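# Globally Tuning One Weight of a Non-Lipschitz Lower Level: Σ₂ᴾ-Complete in the Worst Case, Polynomially Many Global Solves under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level methods for non-smooth, non-Lipschitz lower levels aim at stationary points. We study global optimization over one regularization weight, given a solver that minimizes the lower level globally to high accuracy. The lower level is a full-column-rank least-squares term plus nonnegative lower semicontinuous terms, with no convexity or continuity required. The upper objective is Lipschitz.

We give an algorithm that always matches exhaustive search on a log-scale grid of spacing $2^{-B}$, up to error $O(\varepsilon)$. If the labels carry Gaussian noise of level $\sigma$, its expected number of solver calls is $O(B\varepsilon^{-1}\sigma^{-1/2})$ times a polynomial in the dimension, the data scale and the log-range of the weight. For least squares with a homogeneous regularizer such as $\ell_p$, a logarithmic $B$ gives, with high probability, near-optimality among all real weights in the range.

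Without noise, approximately tuning the weight of $\ell_p$-regularized least squares is $\Sigma_2^P$-complete for every rational $0<p<1$, even for nearly orthonormal designs. The same problem lies in $\mathrm{P}^{\mathrm{NP}}$ for $p=0$ and in NP for $p=1$.

## 1 Introduction

Choosing a regularization weight by validation is a bi-level optimization (BO) problem: the lower level fits a model and the upper level scores it. For a smooth, strongly convex lower level, the score can be differentiated (Pedregosa, 2016). This approach extends to Lasso-type problems (Bertrand et al., 2020).

Sparse learning also uses penalties that are neither convex nor Lipschitz. Okuno et al. (2021) and Alcantara et al. (2021) treat $\ell_p$ penalties by smoothing. Our starting point, the paper introducing SPNBO (cited as SPNBO), asks for an efficient method when a general non-smooth term is multiplied by a weight $e^\lambda$. These methods replace the lower level by a stationarity condition and then seek a stationary point. Work on smooth nonconvex lower levels also seeks stationarity (Bolte et al., 2025a; Jiang et al., 2025). A stationary weight need not be a good one, and the path of global minimizers can jump (Yukawa & Amari, 2013).

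Global guarantees are known for convex lower levels (Giesen et al., 2012; Ndiaye et al., 2019). On the negative side, exact tuning of the Lasso weight is NP-complete (Sharma, 2026), as is linear BO with one upper variable (Sugishita & Carvalho, 2025). Polynomial BO with many upper variables is $\Sigma_2^P$-hard (Bolte et al., 2025b). The $\ell_p$ lower level is itself NP-hard (Chen et al., 2014). The natural question is therefore whether *tuning is harder than training*. Table 1 compares our answer with earlier results.

Table 1: Results on tuning a non-smooth regularizer.

| Reference | Lower level | Result |
|---|---|---|
| Okuno et al. (2021) | $\ell_p$ | Stationarity in the limit |
| SPNBO | General non-smooth term | Stationarity in the limit |
| Ndiaye et al. (2019) | Convex | Approximate global optimum |
| Sharma (2026) | Lasso | NP-complete |
| Theorems 1–2 | Nonconvex, noisy labels, global solver | Approximate global optimum |
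| Theorem 4 | $\ell_p$, $0<p<1$ | $\Sigma_2^P$-complete |

Our positive results are a smoothed analysis in the sense of Spielman & Teng (2004). The closest precedents count Pareto optimal integer vectors under a perturbed linear objective (Beier et al., 2007) and Lasso segments under a perturbed design (Li & Singer, 2018). We perturb only the labels, and our solution sets are continuous and nonconvex. We borrow the isolation principle from Beier & Vöcking (2006) and tangent bounds for a parametric value function from Eisner & Severance (1976). Our Gaussian estimate is a finite-difference form of Stein's degrees-of-freedom calculation (see Tibshirani, 2015). Encoding many bits in one parameter is also the idea behind the two NP-hardness results above.

**Contributions.**

1. We give a certified global method for one weight. Under Gaussian label noise it makes polynomially many calls to a global solver in expectation, with no regularity of the regularizer beyond lower semicontinuity. The benchmark is an exponentially fine grid. For least squares with a homogeneous regularizer, it is the whole interval, with high probability.
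2. We bound the expected number of jumps larger than $\varepsilon$ in the solution path. The dependence $\varepsilon^{-1}\sigma^{-1/2}$ is optimal over our class.
3. We prove that worst-case $\ell_p$ tuning is $\Sigma_2^P$-complete. Unless the polynomial hierarchy collapses, a global solver does not suffice, and $0<p<1$ is strictly harder than both $p=0$ and $p=1$.

## 2 Preliminaries

### 2.1 Formulation of the bi-level problem

We consider

$$\min_{\lambda\in\Lambda,\;w} f(w)\quad\text{s.t.}\quad w\in\arg\min_{w'\in\mathbb R^d} G(w',\lambda;y),\tag{1}$$

$$G(w,\lambda;y)=\tfrac12\|Xw-y\|^2+g(w)+e^{\lambda}h(w).$$

Here $X\in\mathbb R^{n\times d}$ and $\Lambda=[\lambda_0,\lambda_0+T]$ for an integer $T\ge1$. Any other hyperparameters are held fixed. Let $F^*$ be the infimum in (1), and let $V(\lambda)=\min_wG(w,\lambda;y)$.

**Definition 1.** A point $w$ is a *$\gamma$-minimizer* at $\lambda$ if $G(w,\lambda;y)\le V(\lambda)+\gamma$. A *$\zeta$-solver* takes a weight and a label vector and returns an arbitrary $\zeta$-minimizer.

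Let $\Lambda_B$ be the grid on $\Lambda$ with spacing $2^{-B}$. The value that exhaustive search guarantees with a $\zeta$-solver is

$$F_B=\min_{\lambda\in\Lambda_B}\ \sup\{f(w): w\text{ is a }\zeta\text{-minimizer at }\lambda\}.$$

That search takes $T2^B+1$ calls.

### 2.2 Examples of lower-level problems

1. **Homogeneous regularizers**, satisfying $h(sw)=s^ph(w)$ for $s>0$. These include $\sum_i|w_i|^p$, $\sum_i\|D_i^Tw\|^p$, Schatten quasi-norms and OSCAR with a fixed mixing ratio. For $p=0$ they include cardinality and rank.
2. **Other regularizers**, such as SCAD, capped or smoothed penalties. Constraints and further nonnegative losses can be placed in $g$.

## 3 Proposed Method

### 3.1 Testing for isolation

Assume that $X$ has full column rank, and write $X=UR_0$ with $U^TU=I_d$. The substitutions $u=R_0w$ and $y\mapsto U^Ty$ change $G$ by a constant. In this section and in Appendices A–C we therefore take $X=I_d$ and write $u$ for $w$. Distances between solutions then equal distances between fitted values.

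Moving the label $y_i$ adds a linear term in $u_i$ to the objective. Two such solves bound the $i$-th coordinate of *every* near-minimizer. Algorithm 1 uses this to certify that all near-minimizers are close together.

---

**Algorithm 1** Isolation test at $(\lambda,\gamma)$

1. Set $\rho=16\gamma\sqrt d/\varepsilon$.
2. For $i=1,\dots,d$, call the solver at weight $\lambda$ with labels $y\pm\rho e_i$, obtaining $u^{i,\pm}$.
3. Set $s_i=u^{i,+}_i-u^{i,-}_i+6\gamma/\rho$. Pass if $\|s\|\le\varepsilon$.

---

### 3.2 Certified bisection

For an interval $J=[a,b]$ with computed endpoint solutions $u_a,u_b$, define

$$\Gamma_J=(e^b-e^a)\big(h(u_a)-h(u_b)\big).$$

If $\Gamma_J$ is small, every minimizer inside $J$ is a near-minimizer at an endpoint. If both endpoints also pass the isolation test, $J$ contains nothing new and can be discarded.

---

**Algorithm 2** Certified bisection

**Input:** $\varepsilon$, depth $B$, parameter $\kappa>0$.

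1. Start with the $T$ unit intervals of $\Lambda$, at level $0$.
2. For each interval $J=[a,b]$ at level $k$, compute and store $u_a,u_b$, unless they are already stored.
3. If $k<B$, set $\gamma=\kappa2^{-k}$. *Accept* $J$ if $\Gamma_J\le4\gamma$ and Algorithm 1 passes at $(a,\gamma)$ and $(b,\gamma)$. Otherwise split $J$ into two halves of level $k+1$.
4. Return the stored pair $(\hat\lambda,\hat w)$ with the smallest value of $f$.

---

## 4 Theoretical Analysis

All proofs are in the appendix.

**Assumption 1.** $X$ has full column rank. The functions $g:\mathbb R^d\to[0,\infty]$ and $h:\mathbb R^d\to[0,\infty)$ are lower semicontinuous, with $g(0)<\infty$ and $h(0)=0$.

**Assumption 2.** $|f(w)-f(w')|\le L_f\|X(w-w')\|$ for all $w,w'$.

**Assumption 3.** $y=\bar y+\sigma Z$ with $Z\sim N(0,I)$ and $\sigma>0$. The data $X,g,h,\bar y$ are fixed before $Z$ is drawn.

Fix any $S$ with $S^2\ge\|\bar y\|^2+d\sigma^2+2g(0)$, and let $0<\varepsilon\le S$. Put

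$$M=\frac1\varepsilon\sqrt{\frac{TdS^3}{\sigma}},\qquad \kappa=\frac{\varepsilon}{32}\sqrt{\frac{\sigma S}{Td}}.$$

In the coordinates of Section 3.1, let $Y^2=\|y\|^2+2g(0)$, so that $\mathbb EY^2\le S^2$. Write $x^+=\max(x,0)$.

**Lemma 1.** *Under Assumption 1, suppose all endpoint solutions are $\zeta$-minimizers.*

*(i) Every exact minimizer at $\lambda\in J=[a,b]$ is a $(\zeta+\Gamma_J^+/4)$-minimizer at $a$ or at $b$.*

*(ii) If $\Lambda$ is cut into $N$ intervals of width $\tau\le1$, then $\sum_J\Gamma_J^+\le\tau Y^2+6N\zeta$.*

**Lemma 2.** *Under Assumption 1, fix $\lambda$ and $\gamma>0$, and let $\zeta\le\gamma$. If Algorithm 1 passes, the set of $2\gamma$-minimizers at $\lambda$ has diameter at most $\varepsilon$. Under Assumption 3, failure is confined to an event that does not depend on the solver and has probability at most $320\gamma dS/(\sigma\varepsilon^2)$.*

Halving the width doubles the number of intervals but halves the tolerance $\gamma$. The expected number of splits therefore has the same bound at every level.

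**Theorem 1.** *Let Assumptions 1–2 hold, let $B\ge1$, and let $\zeta\le\min\{\kappa2^{-B},\,4^{-B}S^2/(6T)\}$. For every $y$, Algorithm 2 returns a $\zeta$-minimizer $\hat w$ at $\hat\lambda$ with*

$$f(\hat w)\le F_B+L_f\varepsilon.$$

*Under Assumption 3, its expected number of solver calls is at most*

$$(4d+2)(T+72BM).$$

**Remark 1.** Noise enters only the cost bound. The output is correct for the observed labels, whatever they are.

For homogeneous regularizers the grid can be removed from the benchmark.

**Theorem 2.** *Let Assumptions 1–3 hold with $g=0$ and $h$ homogeneous of degree $p\in[0,1]$. Let $0<\delta<1/3$ and $R=S+\sigma\sqrt{2\log(1/\delta)}$. There is an absolute constant $C$ with the following property. Suppose that*

$$2^B\ge \frac{C\,d^{7/2}R^7}{\sigma\varepsilon^6\delta},\qquad \zeta\le\frac{\delta\sigma\varepsilon^2}{320\,dS\,|\Lambda_B|},$$

*and that $\zeta$ satisfies the condition of Theorem 1. Then, with probability at least $1-3\delta$, every exact global minimizer $w$ at the returned weight $\hat\lambda$ satisfies*

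$$f(w)\le F^*+4L_f\varepsilon.$$

*The same conclusion holds for plain grid search on $\Lambda_B$.*

**Remark 2.** The smallest admissible $B$ is logarithmic. Algorithm 2 then makes $\tilde O(dT+dM)$ calls in expectation, and even plain grid search has polynomial cost.

Some structural hypothesis is needed in Theorem 2. Take $d=1$, $h(u)=|u|$, and $g(u)=(1-\eta)(1-u^2)/2$ on $[0,1]$, with $g=+\infty$ elsewhere. The minimizer crosses $[0,1]$ while $e^\lambda$ crosses $[y-\eta,y]$. No fixed grid resolves this for all $\eta\in(0,1)$.

Call $\lambda$ an *$\varepsilon$-jump* if it has exact minimizers $w,w'$ with $\|X(w-w')\|>\varepsilon$.

**Theorem 3.** *Under Assumptions 1 and 3, the expected number of $\varepsilon$-jumps in $\Lambda$ is at most $26M$. For all $0<\varepsilon,\sigma\le1/2$, there is an instance with $d=T=2$ and $S=4$ in which it is at least $1/(10\varepsilon\sqrt\sigma)$.*

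We now remove the noise. Write $t=e^\lambda$, and read $\|w\|_0^0$ as the number of nonzero entries.

**Definition 2.** An instance of $\mathrm{TUNE}_p$ consists of rational data $X,y,X',y'$ and rationals $\gamma>0$ and $0<t_-\le t_+$, all in binary. The matrix $X$ has full column rank. The lower objective is $\frac12\|Xw-y\|^2+t\|w\|_p^p$, and $f(w)=\|X'w-y'\|$. We must distinguish two cases.

- **YES:** for some $t\in[t_-,t_+]$, every $\gamma$-minimizer has $f\le1/2$.
- **NO:** for every $t\in[t_-,t_+]$, every $\gamma$-minimizer has $f\ge1$.

This promise problem belongs to a class if some language of that class separates the two cases. The choice between optimistic and pessimistic BO plays no role.

**Theorem 4.** *For every fixed rational $p\in(0,1)$, $\mathrm{TUNE}_p$ is $\Sigma_2^P$-complete. For every fixed rational $\eta\in(0,1/2]$, hardness holds on instances where:*

- *$I\preceq X^TX\preceq(1+3\eta^2)I$ and $\|y\|^2\le d+1$;*
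- *$L_f$, $t_-$ and $t_+$ depend only on $p$ and $\eta$;*
- *the NO condition, when it holds, holds for all $t>0$.*

*In contrast, $\mathrm{TUNE}_0\in\mathrm P^{\mathrm{NP}}$ and $\mathrm{TUNE}_1\in\mathrm{NP}$.*

**Remark 3.** An NP oracle implements a $\zeta$-solver for these lower levels in polynomial time, with $\zeta$ in binary. Hence, unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$, no polynomial-time method with such a solver tunes $\ell_p$ in the worst case. Neither does a polynomial-size mixed-integer linear reformulation.

Replacing $|w_i|^p$ by $(w_i^2+\mu^2)^{p/2}$ changes the objective by at most $td\mu^p$. So the hardness also survives smoothing with an exponentially small $\mu$.

## 5 Applications

We describe two consequences of the bounds and report no experiments.

**Sparse regression.** Let $f$ be the root mean squared error on $n'$ validation samples. Suppose that $X'^TX'/n'\preceq O(1)\,X^TX/n$, $\|\bar y\|^2=O(n)$ and $\sigma=O(1)$. Then we may take $L_f=O(n^{-1/2})$ and $S=\Theta(\sqrt n)$. For every regularizer in Example 1 with $p\in[0,1]$, Theorem 2 gives validation error within $\alpha\le1$ of the global optimum with high probability. The expected number of calls is

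$$\tilde O\big(dT+d^{3/2}n^{1/4}\sqrt{T/\sigma}\,/\alpha\big).$$

**General training losses.** Let $g$ be any nonnegative continuous loss, for example that of a neural network. Taking $X=\sqrt\nu I$ and $\bar y=0$ adds weight decay with a random center. Theorem 1 then applies to every Lipschitz $f$. Its guarantee concerns this perturbed training problem and still requires a global solver.

## 6 Conclusion

For $\ell_p$ penalties, tuning one weight lies a level above training in the polynomial hierarchy. Gaussian label noise closes this gap: polynomially many global solves suffice, even for far more general regularizers. Our analysis does not make the lower level itself easy. Several weights, and designs without full column rank, are not covered.

## Appendix A: Proof of Theorem 1

Minimizers exist by coercivity and lower semicontinuity. Comparison with $0$ gives $V\le Y^2/2$, so every minimizer has norm at most $2Y$.

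For fixed $\lambda$, each minimizer is a subgradient of the finite convex function $y\mapsto\frac12\|y\|^2-V$. Thus the minimizer is unique for almost every $y$.

### A.1 Proof of Lemma 1

Write $e^\lambda=(1-\theta)e^a+\theta e^b$, and let $u$ be an exact minimizer at $\lambda$. Then

$$G(u,\lambda)\le(1-\theta)G(u_a,\lambda)+\theta G(u_b,\lambda).$$

Since $G$ is affine in $e^\lambda$, this implies

$$(1-\theta)[G(u,a)-V(a)]+\theta[G(u,b)-V(b)]\le\zeta+\theta(1-\theta)\Gamma_J.\tag{2}$$

The smaller bracket is at most $\zeta+\Gamma_J^+/4$, which proves (i).

For (ii), put $\ell(u)=\frac12\|u-y\|^2+g(u)$. Near-optimality of $u_a$ gives

$$\Gamma_J\le(e^\tau-1)\big(\ell(u_b)-\ell(u_a)+\zeta\big).$$

These bounds telescope. We have $0\le\ell\le Y^2/2+\zeta$ at all endpoint solutions, and $e^\tau-1\le2\tau$. Hence $\sum_J\Gamma_J\le\tau Y^2+4N\zeta$.

Adding the near-optimality inequalities at $a$ and $b$ gives $\Gamma_J\ge-2\zeta$. Taking positive parts therefore adds at most $2N\zeta$. ∎

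### A.2 Proof of Lemma 2

Let $u$ be a $\gamma'$-minimizer for labels $y$. Up to a constant, replacing $y$ by $y+\rho e_i$ subtracts $\rho u_i$ from $G$. Therefore

$$G(u^{i,+};y)-\rho u_i^{i,+}\le G(u;y)-\rho u_i+\zeta\le G(u^{i,+};y)+\gamma'+\zeta-\rho u_i.$$

Together with the symmetric inequality, this gives

$$u_i^{i,-}-\frac{\gamma'+\zeta}{\rho}\le u_i\le u_i^{i,+}+\frac{\gamma'+\zeta}{\rho}.\tag{3}$$

Take $\gamma'=2\gamma$. All $2\gamma$-minimizers lie in a box with sides $s_i\ge0$, which proves the first claim.

Let $v(y)$ be an exact minimizer, and set

$$q_i=v_i(y+2\rho e_i)-v_i(y-2\rho e_i).$$

By (3) with exact minimizers, $q_i\ge0$. Next apply (3) at the labels $y\pm\rho e_i$, with $\gamma'=\zeta$ and an exact solver. This gives $s_i\le q_i+8\gamma/\rho$, so

$$\|s\|\le\sum_iq_i+\varepsilon/2.$$

Failure thus implies $\sum_iq_i>\varepsilon/2$, an event that does not depend on the solver.

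Put $r=2\rho/\sigma$. The claimed probability bound equals $10r\sqrt d\,S/\varepsilon$, so we may assume $r\le1$. Shifting the Gaussian measure gives

$$\mathbb Eq_i=\mathbb E\big[v_i(y)(L_i^+-L_i^-)\big],\qquad L_i^\pm=e^{\pm rZ_i-r^2/2}.$$

We have $\mathbb E(L_i^+-L_i^-)^2=4\sinh(r^2)\le5r^2$ and $\mathbb E\|v\|^2\le4S^2$. By Cauchy–Schwarz, $\mathbb E\sum_iq_i\le5r\sqrt d\,S$. Markov's inequality finishes the proof. ∎

### A.3 Correctness and cost

Let $\lambda\in\Lambda_B$. Either a solution is stored at $\lambda$, or $\lambda$ lies inside an accepted interval.

In the second case, Lemma 1(i) makes every exact minimizer at $\lambda$ a $2\gamma$-minimizer at an endpoint. By Lemma 2, it is within $\varepsilon$ of the solution stored there. In both cases $f(\hat w)$ is at most the supremum in the definition of $F_B$ at $\lambda$, plus $L_f\varepsilon$. This proves the first claim.

Fix a level $k<B$, with $\tau=2^{-k}$, $N=T/\tau$ and $\gamma=\kappa\tau$. Assign exact minimizers to the endpoints that the algorithm does not visit. The condition on $\zeta$ gives $6N\zeta\le\tau S^2$. By Lemma 1(ii), the expected number of intervals with $\Gamma_J>4\gamma$ is at most

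$$\frac{2\tau S^2}{4\gamma}=\frac{S^2}{2\kappa}=16M.$$

By Lemma 2, the expected number of intervals with a failing endpoint is at most

$$2N\cdot\frac{320\gamma dS}{\sigma\varepsilon^2}=20M.$$

Thus at most $36M$ intervals split at each level in expectation. At most $T+72BM$ intervals are processed in expectation, and each costs at most $4d+2$ calls. ∎

## Appendix B: Proof of Theorem 2

Throughout, $g=0$, $\tau=2^{-B}$, and $J=[a,b]$ ranges over the grid intervals. Let $v_a,v_b$ be exact minimizers at the endpoints.

### B.1 Hidden crossings are unlikely

Fix a unit vector $e$, a level $c$ and a width $\beta>0$. A *hidden crossing* occurs if, for some $J$ and some exact minimizer $u$ at a weight in $J$,

$$\langle v_a,e\rangle\le c,\qquad\langle v_b,e\rangle\le c,\qquad\langle u,e\rangle\ge c+\beta.$$

**Lemma 3.** *The probability that $\|y\|\le R$ and a hidden crossing occurs is at most $\tau R^2/(\sigma\beta)$.*

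*Proof.* Write $y=y_\perp+se$, and condition on $y_\perp$ with $\|y_\perp\|\le R$. The density of $s$ is at most $1/\sigma$. For $t\ge0$, define

$$\Phi(t,s)=\sup_u\Big\{\langle y,u\rangle-\tfrac12\|u\|^2-th(u)\Big\},\qquad W_c(t)=\min_{|s|\le R}\{\Phi(t,s)-cs\}.$$

The function $\Phi$ is jointly convex and nonincreasing in $t$. It takes values in $[0,R^2]$ for $|s|\le R$. Hence $W_c$ is convex and nonincreasing, and its total decrease is at most $R^2$. Put $H=W_c-W_{c+\beta}$.

Let $|s|\le R$. If $u$ is a minimizer at $(t,s)$, then $\langle u,e\rangle$ is a subgradient of $\Phi(t,\cdot)$ at $s$. This has two consequences.

- If $\langle u,e\rangle\le c$, the minimum defining $W_c(t)$ is attained at some $s'\ge s$. Using $s'$ in $W_{c+\beta}(t)$ gives $H(t)\ge\beta s$.
- If $\langle u,e\rangle\ge c+\beta$, the minimum defining $W_{c+\beta}(t)$ is attained at some $s'\le s$. Using $s'$ in $W_c(t)$ gives $H(t)\le\beta s$.

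Let $t_a=e^a$ and $t_b=e^b$. Let $E_J$ be the largest gap between $W_c$ and its chord on $[t_a,t_b]$. Since $W_{c+\beta}$ lies below its own chord,

$$H(t)\ge m_J-E_J\quad\text{on }[t_a,t_b],\qquad m_J=\min\{H(t_a),H(t_b)\}.$$

A hidden crossing in $J$ therefore forces $\beta s\in[m_J-E_J,m_J]$. This interval is determined by $y_\perp$.

It remains to sum the lengths $E_J$. Choose a subgradient $k_a\le0$ of $W_c$ at each grid point, and let $I_a=W_c(t_a)-t_ak_a$. Convexity gives

$$E_J\le\tfrac14(t_b-t_a)(k_b-k_a),\qquad t_a(k_b-k_a)\le I_a-I_b.$$

The first intercept $I_a$ is at most $W_c(0)$, and the last is at least $\inf W_c$. Thus

$$\sum_JE_J\le\tfrac14(e^\tau-1)R^2\le\tau R^2.$$

The relevant values of $s$ have total length at most $\tau R^2/\beta$. ∎

### B.2 Minimizers lie on a sphere

Suppose $\|y\|\le R$. If $u$ is a minimizer at $\lambda$, differentiating $G(su,\lambda)$ at $s=1$ gives

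$$p\,e^\lambda h(u)=\langle y-u,u\rangle.$$

It follows that $\|u\|\le R$ and $pe^\lambda h(u)\le R^2/4$. Put $z=\frac{1-p}{2-p}\,y$. Substituting the identity into $V(\lambda)=G(u,\lambda)$ yields

$$(1-p/2)\|u-z\|^2=K(y)-pV(\lambda),\tag{4}$$

where $K(y)$ depends on neither $u$ nor $\lambda$.

The function $V$ is nondecreasing. For $\lambda\in[a,b]$,

$$pV(\lambda)-pV(a)\le p(e^\lambda-e^a)h(v_a)\le\tau R^2/2.$$

By (4), both $v\in\{v_a,v_b\}$ satisfy $\|v-z\|^2\le\|u-z\|^2+\tau R^2$.

Now suppose that $u$ is more than $\varepsilon$ away from both $v_a$ and $v_b$. Since $R\ge\max(\varepsilon,\sigma)$, taking $C\ge2$ ensures $\tau R^2\le\varepsilon^2/2$. For both endpoint minimizers,

$$2\langle u-v,u-z\rangle=\|u-v\|^2+\|u-z\|^2-\|v-z\|^2\ge\varepsilon^2/2.$$

Also $\|u-z\|\le3R/2$. Hence $u$ is at distance at least $\varepsilon^2/(6R)$ from the entire segment $[v_a,v_b]$.

### B.3 Reduction to few directions

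Let $\Delta=\varepsilon^2/(6R\sqrt d)$. The sets

$$\{\theta\in[0,1]:|u_i-((1-\theta)v_a+\theta v_b)_i|<\Delta\},\qquad i=1,\dots,d,$$

are intervals with empty intersection. By Helly's theorem on the line, at most two of them already have empty intersection. So in a coordinate subspace of dimension at most two, the projection of $u$ is at distance at least $\Delta$ from the projected segment. Some unit vector $e'$ in that subspace satisfies $\langle u-v,e'\rangle\ge\Delta$ for both $v$.

In each such subspace, fix a net of unit vectors with mesh $\Delta/(4R)$. Since $\|u-v\|\le2R$, a net vector $e$ satisfies $\langle u-v,e\rangle\ge\Delta/2$ for both $v$. With $\beta=\Delta/4$, there is then a hidden crossing at a level $c\in\beta\mathbb Z$ with $|c|\le R+\beta$.

There are $O(d^2R/\beta)$ directions and $O(R/\beta)$ levels. By Lemma 3, the probability that $\|y\|\le R$ and such a $u$ exists is

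$$O\Big(\frac{\tau d^2R^4}{\sigma\beta^3}\Big)=O\Big(\frac{\tau d^{7/2}R^7}{\sigma\varepsilon^6}\Big).$$

This is at most $\delta$ for a large enough absolute $C$. Gaussian concentration gives $\Pr(\|y\|>R)\le\delta$.

Finally, apply Lemma 2 with $\gamma=\zeta$ at every grid point, or almost sure uniqueness if $\zeta=0$. Outside an event of probability $\delta$, the set of $\zeta$-minimizers at each grid point has diameter at most $\varepsilon$.

Outside these three events, every feasible point of (1) is within $2\varepsilon$ of all $\zeta$-minimizers at some grid point. Thus $F_B\le F^*+2L_f\varepsilon$. Theorem 1 adds $L_f\varepsilon$, and passing from $\hat w$ to an exact minimizer adds another $L_f\varepsilon$. Plain grid search returns a value at most $F_B$, so the same bound holds for it. ∎

## Appendix C: Proof of Theorem 3

**Upper bound.** Take $\zeta=0$, $\tau=2^{-k}$ and $\gamma=\kappa\tau$. By (2), every minimizer at $\lambda\in[a,b)$ is a $\Gamma_J$-minimizer at $a$. So $[a,b)$ contains no $\varepsilon$-jump if $\Gamma_J\le2\gamma$ and the test passes at $a$.

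By Lemmas 1 and 2, the expected number of other intervals is at most

$$\frac{S^2}{2\kappa}+\frac{320T\kappa dS}{\sigma\varepsilon^2}=26M.$$

Any finite set of jumps is separated by the partition for large $k$. The right endpoint of $\Lambda$ is almost surely not a jump. Fatou's lemma gives the bound.

**Lower bound.** Let $N=\lfloor\sigma^{-1/2}\rfloor$ and $m=\lceil1/\varepsilon\rceil-1$. For $0\le j\le Nm$, put

$$x_j=\frac{j}{Nm},\qquad u^j=(z(x_j),x_j),\qquad z(x)=\operatorname{dist}(Nx,2\mathbb Z).$$

Let $P$ interpolate $x^2$ linearly between the multiples of $1/N$. Take $X=I$, $\bar y=0$, $\Lambda=[0,2]$ and $h(u)=|u_2|$. Set

$$g(u^j)=5+P(x_j)+x_j^2/4-4x_j-\|u^j\|^2/2\ge0,$$

and $g=+\infty$ elsewhere. Up to a constant, $G(u^j,\lambda)$ is the value at $x_j$ of

$$\big[P(x)+x^2/4-y_1z(x)\big]+(e^\lambda-4-y_2)x.$$

With probability greater than $0.46$, we have $|y_1|,|y_2|\le\sigma$. The slopes of $P-y_1z$ then change by $2/N\pm2Ny_1\ge0$ at each node. So the bracket is strictly convex, with slopes in $[0,5/2]$.

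Each consecutive pair $u^j,u^{j+1}$ therefore ties for the global minimum at its own value of $e^\lambda\in[1,9/2]$. The two points are at distance at least $1/m>\varepsilon$. This gives $Nm\ge1/(4\varepsilon\sqrt\sigma)$ jumps on that event. ∎

## Appendix D: Proof of Theorem 4

### D.1 Membership

Here "poly" refers to the input length. All $\gamma$-minimizers lie in a ball of radius $2^{\rm poly}$. On this ball, for $p>0$, the objective is Hölder continuous with constant $2^{\rm poly}$. It can be evaluated to polynomially many bits in polynomial time.

Use grids of mesh $2^{-\rm poly}$, and evaluate objectives with error much smaller than $\gamma$. Ask whether there exist grid points $t,w$ with $f(w)\le3/4$ such that every grid point $w'$ satisfies

$$G(w,t)\le G(w',t)+\gamma/2.$$

In a YES instance, a rounded good weight and a rounded minimizer pass. Any passing $w$ is a $\gamma$-minimizer, so a NO instance fails. This proves membership in $\Sigma_2^P$.

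For $p=1$, guess $t$ on the grid, compute a $\gamma/2$-minimizer by convex optimization, and test $f\le3/4$. This is an NP procedure.

For $p=0$, use an NP oracle to compute a best least-squares solution $w_k$ with at most $k$ nonzero entries, for each $k\le d$. For every $t$, one of these is a global minimizer. Accept if some $w_k$ with $f(w_k)\le3/4$ is best among them for some $t\in[t_-,t_+]$. This check involves only linear inequalities in $t$.

### D.2 A bit that is unbiased over an interval of weights

Fix $p$ and $\eta$, and put $A=1+\eta^2$. Define

$$\psi_t(x)=\tfrac A2x^2-x+t|x|^p,\qquad\Psi_t(x,x')=\psi_t(x)+\psi_t(x')+\eta^2xx'.$$

**Lemma 4.** *There are rationals $0<t_1<t_2$, a constant $c_0>0$, and a continuous, strictly decreasing function $a:[t_1,t_2]\to(0,1)$ such that, for all $t\in[t_1,t_2]$,*

$$\Psi_t(x,x')\ge\psi_t(a(t))+c_0\operatorname{dist}^2\big((x,x'),\{(a(t),0),(0,a(t))\}\big),$$

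$$\psi_t(x)\ge\psi_t(a(t))+c_0(x-a(t))^2.$$

*Proof.* The function $x^{1-p}-\frac A2x^{2-p}$ has a unique maximizer on $(0,\infty)$, namely

$$a_*=\frac{2(1-p)}{A(2-p)}<1.$$

Call its maximum $t_*$. Then $\psi_{t_*}\ge0$, with zeros exactly at $0$ and $a_*$. Direct calculation gives $\psi_{t_*}''(a_*)=A(1-p/2)>0$.

We claim that $\Psi_{t_*}\ge0$, with zeros exactly at $(0,0)$, $(a_*,0)$ and $(0,a_*)$. This is clear when $xx'\ge0$. Suppose $x<0<x'$ and $\Psi_{t_*}\le0$. Since $\Psi_t\ge\frac12(x'-1)^2-1$, we have $x'<3$. Then $\psi_{t_*}(x)\ge|x|>\eta^2|x|x'$, a contradiction.

The implicit function theorem continues $a_*$ to a nondegenerate local minimizer $a(t)$ of $\psi_t$, with $a'(t)<0$. The derivative of $\psi_t(a(t))$ is $a(t)^p>0$. So this value is negative for $t$ slightly below $t_*$.

The following statements hold uniformly for $t$ near $t_*$.

- Near $(a_*,0)$, the term $t|x'|^p$ dominates all linear terms in $x'$. Thus $\Psi_t$ grows at least quadratically away from $(a(t),0)$. The same holds near $(0,a_*)$.
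- Near $(0,0)$, we have $\Psi_t\ge0$.
- Outside these neighborhoods, $\Psi_t$ is bounded below by a positive constant and grows quadratically at infinity.

Choosing $t_1<t_2<t_*$ close to $t_*$ gives the first inequality. Setting $x'=0$ and decreasing $c_0$ gives the second. ∎

Fix rationals $\bar a$ and $0<\theta\le\bar a/4$ such that

$$[\bar a-2\theta,\bar a+2\theta]\subset[a(t_2),a(t_1)].$$

All these constants depend only on $p$ and $\eta$.

### D.3 The instance

Given a circuit $\mathcal C$ of NAND gates, it is $\Sigma_2^P$-complete to decide whether

$$\exists x\in\{0,1\}^k\ \ \forall z\in\{0,1\}^{k'}:\quad\mathcal C(x,z)=0$$

(Stockmeyer, 1976).

Introduce one bit $s_j$ for each input, with $s_1,\dots,s_k$ representing $x$. For each gate, introduce an output bit and a slack bit. A gate with inputs $i,j$, output $l$ and slack $r$ is evaluated correctly exactly when

$$s_i+s_j-2(1-s_l)-s_r=0$$

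for some $s_r\in\{0,1\}$. Let $s_o$ be the output bit of the circuit.

The lower-level variables are a pair $(w_j,w_j')$ for each bit, and one extra variable $w_0$. With $D=\lceil2^{k+2}/\theta\rceil$, define

$$Q(w)=(w_o')^2+4\sum_{\rm gates}(w_i+w_j-2w_l'-w_r)^2+4\Big(\sum_{i=1}^k2^{i-1}w_i+D(w_1+w_1'-\bar a)\Big)^2.$$

The residual vector $Xw-y$ has three kinds of entries:

- each variable minus $1$;
- $\eta w_0$, and $\eta(w_j+w_j')$ for each pair;
- $\omega$ times each of the affine forms whose squares sum to $Q$.

Here $\omega=2^{-\rm poly}$ is chosen below. The lower objective is

$$\text{const}+\psi_t(w_0)+\sum_j\Psi_t(w_j,w_j')+\frac{\omega^2}{2}Q(w).\tag{5}$$

Set $\gamma=\omega^3$, $[t_-,t_+]=[t_1,t_2]$ and

$$f(w)=\theta^{-1}\|(w_0-\bar a,\;w_o)\|.$$

For small enough $\omega$, the stated bounds on $X$ and $y$ hold, and $L_f\le1/\theta$.

### D.4 Correctness

Fix $t\in[t_1,t_2]$ and write $a=a(t)$. For a bit vector $s$, let $w^s$ have $w_0=a$, $w_j=as_j$ and $w_j'=a(1-s_j)$. Then

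$$\frac{Q(w^s)}{a^2}=(1-s_o)+4\sum_{\rm gates}\big(s_i+s_j-2(1-s_l)-s_r\big)^2+4\big(N(x)-\nu(t)\big)^2,\tag{6}$$

where $N(x)=\sum_i2^{i-1}x_i$ and $\nu(t)=D(\bar a/a(t)-1)$.

Let $K=2^{\rm poly}$ bound both $Q$ and its Lipschitz constant on $[-1,2]^d$. Let $w$ be a $\gamma$-minimizer. Let $w^s$ be a nearest point of the above form, at distance $\varrho$. Lemma 4 and (5) give

$$c_0\varrho^2+\frac{\omega^2}{2}Q(w)\le\frac{\omega^2}{2}\min_{s'}Q(w^{s'})+\omega^3.$$

Hence $\varrho\le\omega\sqrt{(K+2)/c_0}$. For small $\omega$ this places $w$ in $[-1,2]^d$, so

$$Q(w^s)\le\min_{s'}Q(w^{s'})+2\omega+K\varrho.$$

Choose $\omega=2^{-\rm poly}$ so that, uniformly in $t$,

$$\varrho\le\theta/4,\qquad2\omega+K\varrho<a(t_2)^2,\qquad\gamma<c_0\theta^2.$$

Then $s$ minimizes (6) up to an additive error strictly less than $1$.

**True formula.** Let $x^*$ be a witness. The number $\bar a/(1+N(x^*)/D)$ is within $\theta/4$ of $\bar a$, so it equals $a(t)$ for some $t\in[t_1,t_2]$. At this weight, $\nu(t)=N(x^*)$.

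A correct evaluation at $x^*$ gives (6) the value $1$. So $s$ gives it a value below $2$. This forces $x=x^*$ and makes every gate correct, whence $s_o=0$. Every $\gamma$-minimizer therefore satisfies

$$f(w)\le\theta^{-1}(\theta/4+\varrho)\le1/2.$$

**False formula, $t\in[t_1,t_2]$.** Suppose $s_o=0$. Keep $x$, choose $z$ with $\mathcal C(x,z)=1$, and evaluate the circuit correctly. This lowers (6) by at least $1$, a contradiction. Thus $s_o=1$, so $w_o\ge a-\varrho\ge\theta$ and $f(w)\ge1$.

**Weights outside $[t_1,t_2]$.** Let $t<t_1$ and $|x-\bar a|<\theta$. Then $0<x\le a(t_1)-\theta$, and

$$\psi_t(x)-\psi_t(a(t_1))=\psi_{t_1}(x)-\psi_{t_1}(a(t_1))+(t_1-t)\big(a(t_1)^p-x^p\big)\ge c_0\theta^2>\gamma.$$

For $t>t_2$, the same calculation applies with $a(t_2)$. The variable $w_0$ occurs in (5) only through $\psi_t(w_0)$. Hence every $\gamma$-minimizer has $|w_0-\bar a|\ge\theta$, and $f(w)\ge1$.

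The reduction runs in polynomial time. It sends true formulas to YES instances and false formulas to instances that satisfy NO for all $t>0$. ∎
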